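# Stabilizing a Noisy Vector Plant over a Gaussian Channel: A Short Proof via Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant with process noise is to be stabilized in mean square over a power-limited scalar Gaussian channel of capacity $C$. The plant is controllable, its system matrix $A$ has no eigenvalue inside the unit circle, and the sensor sees the state and the past control actions. A theorem of Zaidi, Oechtering, Yüksel and Skoglund states that a linear time varying policy succeeds whenever $\log|\det A|<C$. We give a short and complete proof. Channel uses are divided among the singular directions of a power of $A$, after which stability follows from the triangle inequality. No Jordan form, Riccati equation or separate feedback link is needed. The same argument yields those authors' sufficient conditions for half-duplex and full-duplex non-orthogonal relay networks, in both cases for vector plants with process noise.

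## I. Introduction

When a feedback loop is closed over a noisy link, the link must remove uncertainty about the state as fast as the plant creates it. A linear plant expands volume by the factor $|\det A|$ per step, so $\log|\det A|$ is the natural threshold for the capacity. For a scalar plant and a Gaussian channel, a linear policy attains this threshold by a short calculation. A vector plant is harder, because coupled modes must share one channel and all of them keep receiving noise. Zaidi, Oechtering, Yüksel and Skoglund [1, Theorem 6.1] state that linear time varying policies still attain the threshold. This paper gives a simpler proof of that theorem.

### A. Problem Formulation

The plant is
$$X_{t+1}=AX_t+BU_t+W_t,\qquad X_t\in\mathbb R^n,\quad U_t\in\mathbb R^m. \tag{1}$$
The following assumptions are taken from [1] and hold throughout. The pair $(A,B)$ is controllable, and every eigenvalue of $A$ has modulus at least one. The initial state has a finite second moment. The noise $\{W_t\}$ is zero mean, white, Gaussian and independent of $X_0$.

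The encoder transmits $S_t=f_t(X_{[0,t]},U_{[0,t-1]})$. The controller receives $R_t$ and applies $U_t=\pi_t(R_{[0,t]})$. In particular, the encoder is not given the channel outputs. Over the *scalar Gaussian channel*,
$$R_t=S_t+Z_t,\qquad \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[S_t^2]\le P,\qquad C:=\frac12\log\Big(1+\frac PN\Big), \tag{2}$$
where the $Z_t\sim\mathcal N(0,N)$ are i.i.d. and independent of $(X_0,\{W_t\})$.

Logarithms are to base two. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|Y\|_{L^2}:=(\mathbb E\|Y\|^2)^{1/2}$.

**Definition 1.1.** The closed loop is *mean square stable* if $\sup_t\|X_t\|_{L^2}<\infty$.

### B. Literature Review

Time invariant linear policies for vector plants were studied by Braslavsky, Middleton and Freudenberg [2]. As noted in [1], a fixed encoding vector fails at every power level if $A$ is diagonal with a repeated unstable eigenvalue. The remedy in [1] is to share time among Jordan coordinates. The proof there is an outline built on a $2\times2$ example with invertible $B$. It uses Gaussian estimation, bounds the coupling between modes by the Cauchy–Schwarz inequality, and treats the resulting nonlinear recursion with a fixed point lemma. For general controllable pairs, it lets the encoder see the channel outputs. A periodic scheme for parallel channels appears in [3], which we know through the account in [4]. Xu, Xie and Xiao [5] also share time among Jordan coordinates, for noiseless plants and fading channels with feedback.

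Two more recent treatments concern state estimation with a feedback link and a time invariant encoder. Han, Sabag, Kostina and Hassibi [6] reach the threshold by reducing a Riccati equation to a Lyapunov equation and evaluating a determinant. Their argument is written for a diagonal unstable part with distinct eigenvalues. Jin, Li, Hara and Chen [7] use Riccati equations and majorization to treat parallel channels, assuming that each unstable eigenvalue has geometric multiplicity one. The theorem of [1] has neither restriction.

The ingredients of our proof are known. Repeated transmission of a scalar estimation error is due to Elias [8] and to Schalkwijk and Kailath [9]; see also [10]. Returning channel outputs through the control action is an idea used by Sahai and Mitter [11]. Estimating the state first and then applying a stabilizing gain is standard, and is done in [5]. Counting bits along the axes of an expanded ellipsoid, that is, by singular values, is familiar from estimation over digital channels [12]. Our contribution is to combine these so that the modes of $A$ never have to be analyzed.

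### C. Main Contributions

- Sec. III proves [1, Theorem 6.1] in full. Repeated, defective, complex and unit-modulus eigenvalues need no separate treatment. The policy is periodic and meets the power limit at every time step.
- Sec. IV derives the half-duplex condition [1, Theorem 5.2] from the same argument, directly for vector plants. It also extends the full-duplex condition [1, Theorem 5.4] to plants with process noise, a case left unproved in [1].
- Sec. II records the known converse, with a short proof in the Appendix.

We do not revisit the cascade and parallel networks of [1], or its cut-set bounds.

## II. Necessary Condition for Stabilization

The following result is [1, Theorem 2.1], which builds on [13]. It explains the threshold and is not used in the later proofs. Let $\bar X_0=X_0$ and $\bar X_{t+1}=A\bar X_t+W_t$.

**Theorem 2.1.** *Suppose that $|h(X_0)|<\infty$ and that (1) is mean square stable over a causal network whose noises are independent of $(X_0,\{W_t\})$. Then*
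$$\log|\det A|\le\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}I\big(\bar X_{[0,t]};R_t\mid R_{[0,t-1]}\big). \tag{3}$$
*For the channel (2), this implies $\log|\det A|\le C$.*

*Proof.* See the Appendix. ∎

## III. Noisy Multi-dimensional Systems

**Theorem 3.1** ([1, Theorem 6.1]). *Under the assumptions of Sec. I-A, if $\log|\det A|<C$, then the plant (1) can be mean square stabilized over the channel (2). This is achieved by a linear periodic policy that encodes scalar components one after another and satisfies $\mathbb E[S_t^2]\le P$ for all $t$.*

We need two lemmas. The first describes one channel use.

**Lemma 3.1.** *Let $\|\xi\|_{L^2}\le1$ and $R=a\xi+Z$, where $a\in\mathbb R$ and $Z$ is independent of $\xi$ with mean zero and variance $N>0$. Put $g=a/(a^2+N)$ and $q=(1+a^2/N)^{-1/2}$. Then*
$$\xi=gR+q\xi'\quad\text{with}\quad\|\xi'\|_{L^2}\le1 .$$

*Proof.* We have $\xi-gR=q^2\xi-gZ$. Its second moment is at most $q^4+g^2N=q^4+q^2(1-q^2)=q^2$. ∎

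The second lemma provides the transmission schedule.

**Lemma 3.2.** *If $\log|\det A|<C$, there are an orthonormal basis $v_1,\dots,v_n$ of $\mathbb R^n$ and integers $k_1,\dots,k_n\ge0$, with sum $k\ge1$, such that*
$$\sum_{i=1}^n2^{-Ck_i}\,\|A^kv_i\|\le\frac12 . \tag{4}$$

*Proof.* Note that $C>0$, since $|\det A|\ge1$. Choose $\theta>1$ with $\log|\det(\theta A)|<C$. All eigenvalues of $\theta A$ have modulus greater than one, so $(\theta A)^{-k}\to0$. Hence every large $k$ satisfies
$$\|(\theta A)^{-k}\|\le1,\qquad \frac kC\log|\det(\theta A)|+n\le k,\qquad n\theta^{-k}\le\frac12 . \tag{5}$$
Fix such a $k$. Let $v_i$ be the right singular vectors of $(\theta A)^k$, and let $\sigma_i=\theta^k\|A^kv_i\|$ be its singular values. Set
$$k_i=\big\lceil(\log\sigma_i)/C\big\rceil .$$
The first inequality in (5) gives $\sigma_i\ge1$, so $k_i\ge0$. Since $\prod_i\sigma_i=|\det(\theta A)|^k$, the second gives $\sum_ik_i\le k$. Each term in (4) is at most $\theta^{-k}$, so the third gives (4). Finally, increase $k_1$ until $\sum_ik_i=k$, which preserves (4). ∎

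*Proof of Theorem 3.1.* Take $k,k_i,v_i$ from Lemma 3.2. Take $g$ and $q$ from Lemma 3.1 with $a=\sqrt P$, so that $q=2^{-C}$. Put $w=\|W_0\|_{L^2}\sum_{s=0}^{k-1}\|A^s\|$, and fix $\mu>0$ with $\mu\ge\max\{\|X_0\|_{L^2},2w\}$. By controllability (pole placement), there is a matrix $K$ such that $A+BK$ has spectral radius less than one. Fix any nonzero $b\in\mathbb R^m$.

*Controller.* Starting from $\hat X_0=0$, the controller computes
$$U_t=K\hat X_t+bR_t,\qquad \hat X_{t+1}=A\hat X_t+BU_t+\Delta_t, \tag{6}$$
where the correction $\Delta_t$ is a linear function of $R_{[0,t]}$ given in (8) below. Anyone who knows $\hat X_t$ and $U_t$ can read off $R_t$ from (6). By induction, the encoder therefore knows $R_{[0,t-1]}$ and $\hat X_t$ at time $t$. So it also knows the error $e_t:=X_t-\hat X_t$, which obeys
$$e_{t+1}=Ae_t+W_t-\Delta_t . \tag{7}$$

*Encoder.* Divide time into blocks of $k$ slots. At the start $\tau$ of a block, the encoder stores the numbers $\xi_i=v_i^\top e_\tau/\mu$. For $i=1,\dots,n$ in turn, it spends $k_i$ slots on $\xi_i$, as follows. Let $\xi_{i,0}=\xi_i$. For $s=0,\dots,k_i-1$, it transmits $\sqrt P\,\xi_{i,s}$, learns the corresponding output $R_{i,s}$, and sets $\xi_{i,s+1}=(\xi_{i,s}-gR_{i,s})/q$. Unrolling this recursion gives
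$$\xi_i=\hat\xi_i+q^{k_i}\xi_{i,k_i},\qquad \hat\xi_i:=g\sum_{s=0}^{k_i-1}q^sR_{i,s}.$$
The controller corrects its estimate only in the last slot of the block:
$$\Delta_{\tau+k-1}=\mu\sum_{i=1}^n\hat\xi_i\,A^kv_i,\qquad \Delta_t=0\quad\text{for }\tau\le t<\tau+k-1. \tag{8}$$
Both policies are linear, and their coefficients have period $k$.

*Error and power.* We claim that $\|e_\tau\|_{L^2}\le\mu$ at the start of every block. This holds for $\tau=0$. Suppose that it holds at $\tau$, so that $\|\xi_i\|_{L^2}\le1$. The channel noise in each slot is independent of the number sent in that slot. Lemma 3.1 therefore gives $\|\xi_{i,s}\|_{L^2}\le1$ for all $i$ and $0\le s\le k_i$. In particular, $\mathbb E[S_t^2]\le P$ throughout the block. Moreover,
$$
\begin{aligned}
\|e_{\tau+k}\|_{L^2}
&\overset{(a)}{=}\Big\|\mu\sum_{i=1}^n(\xi_i-\hat\xi_i)A^kv_i+\sum_{s=0}^{k-1}A^{k-1-s}W_{\tau+s}\Big\|_{L^2}\\
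&\overset{(b)}{\le}\mu\sum_{i=1}^n2^{-Ck_i}\|A^kv_i\|+w
\overset{(c)}{\le}\frac\mu2+\frac\mu2=\mu ,
\end{aligned}\tag{9}
$$
where $(a)$ uses (7), (8) and $e_\tau=\mu\sum_i\xi_iv_i$; $(b)$ is the triangle inequality with $\|\xi_i-\hat\xi_i\|_{L^2}\le q^{k_i}$; and $(c)$ uses (4) and $\mu\ge2w$. This proves the claim. Within a block, (7) gives $\|e_{\tau+s}\|_{L^2}\le\|A^s\|\mu+w$ for $0\le s<k$. Hence $\{e_t\}$ is bounded in $L^2$.

*State.* Substituting (6) into (1) gives
$$X_{t+1}=(A+BK)X_t+\big(BbR_t-BKe_t+W_t\big).$$
The last bracket is bounded in $L^2$, because $\mathbb E[R_t^2]\le P+N$. Since $\sum_{s\ge0}\|(A+BK)^s\|<\infty$, the state is bounded in $L^2$ as well. ∎

**Remark 3.1.** Two choices keep the proof short. First, the encoder describes a *stored* error vector, so the process noise enters only as the additive term $w$ in (9). Second, it works in the singular basis of $A^k$, where the expansion factors multiply to exactly $|\det A|^k$. Any coupling between modes is already accounted for in these factors. The block length $k$ may be large near the threshold, and we make no claim that the resulting state variance is optimal.

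**Remark 3.2.** In [1] the power constraint is written with a limit rather than a limit superior. That limit exists for our policy. Indeed, $e_{\tau+k}$ equals $Fe_\tau$ plus zero mean noise that is i.i.d. across blocks, where $F=\sum_iq^{2k_i}A^kv_iv_i^\top$ has norm at most $1/2$ by (4). Thus $\mathbb E[e_\tau e_\tau^\top]$ converges, and so does the expected energy per block.

## IV. Non-orthogonal Networks

Now let $L$ relays assist the encoder. When relay $l$ listens, it receives $Y^l_t=S_t+Z^l_{r,t}$. Its transmission $S^l_{r,t}$ depends only on its own earlier receptions. The controller receives
$$R_t=hS_t+\sum_{l=1}^Lh_lS^l_{r,t}+Z_{d,t}.$$
The noises are zero mean, white and Gaussian, with variances $N_r^l$ and $N_d>0$. They are independent of one another and of $(X_0,\{W_t\})$. The encoder has power budget $P_S>0$, and the relays have budgets $P_r^l$ with $\sum_lP_r^l\le P_R$. All stated powers are upper bounds. Nodes can change the signs of their signals, so we take $h,h_l\ge0$.

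The proof of Theorem 3.1 uses the channel in only two ways. The outputs are bounded in $L^2$, which here follows from the power limits. Also, any $\xi$ with $\|\xi\|_{L^2}\le1$ can be conveyed in $k_i$ slots with $L^2$ error at most $2^{-Ck_i}$, by a linear code in which the encoder knows the past outputs. For each network it therefore suffices to give such a code, with a rate $\rho$ in place of $C$.

We may also use *one spare slot per component*. To obtain it, replace $n$ by $2n$ in the second inequality of (5), which gives $\sum_ik_i\le k-n$ before $k_1$ is increased. The codes below are of the amplify-and-forward type used in [1] and [14].

### A. Half-duplex Network

Slots are paired into rounds. In the first slot of a round, the relays listen and the encoder uses power $2\beta P_S$, where $0<\beta\le1$. In the second, the encoder uses power $2(1-\beta)P_S$ and relay $l$ uses power $2P_r^l$. Define
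$$\gamma_l=\sqrt{\frac{2P_r^l}{2\beta P_S+N_r^l}},\qquad a_1=h\sqrt{2\beta P_S},\qquad a_2=h\sqrt{2(1-\beta)P_S},\qquad q_1=\Big(1+\frac{a_1^2}{N_d}\Big)^{-1/2},$$
$$d=\sqrt{2\beta P_S}\sum_lh_l\gamma_l,\qquad \tilde M=(a_2+dq_1)^2,\qquad \tilde N=N_d+\sum_lh_l^2\gamma_l^2N_r^l .$$
These are the quantities $\tilde M$ and $\tilde N$ of [1, Theorem 5.2].

**Theorem 4.1.** *The plant (1) can be mean square stabilized over the half-duplex network by linear policies if, for some admissible $\beta$ and $\{P_r^l\}$,*
$$\log|\det A|<\rho:=\frac14\log\Big(1+\frac{2h^2\beta P_S}{N_d}\Big)+\frac14\log\Big(1+\frac{\tilde M}{\tilde N}\Big).$$

*Proof.* Consider one round, and let $\|\xi\|_{L^2}\le1$. In the first slot the encoder sends $\sqrt{2\beta P_S}\,\xi$. The output $R'$ is $a_1\xi$ plus noise of variance $N_d$. Lemma 3.1 gives $\xi=g_1R'+q_1\xi'$ with $\|\xi'\|_{L^2}\le1$.

In the second slot the encoder sends $\sqrt{2(1-\beta)P_S}\,\xi'$, and relay $l$ sends $\gamma_l$ times what it received. All power limits are met. The output is $R''=a_2\xi'+d\xi+\tilde Z$, where $\tilde Z$ consists of the forwarded relay noises and the new receiver noise. Thus $\tilde Z$ has variance $\tilde N$ and is independent of $\xi'$. The controller forms
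$$R''-dg_1R'=(a_2+dq_1)\,\xi'+\tilde Z .$$
Applying Lemma 3.1 to this observation shows that $\xi$ equals a linear function of $(R',R'')$ plus $2^{-2\rho}\xi''$, with $\|\xi''\|_{L^2}\le1$.

Repeating the round on $\xi''$ gives error at most $2^{-\rho k_i}$ in $k_i$ slots, for every even $k_i$. Choose $k$ even, and use the spare slots to round each $k_i$ up to an even number. The proof of Theorem 3.1 now applies. ∎

### B. Full-duplex Network

Here the relays listen and transmit in every slot, with powers $P_r^l$, and the encoder uses power $P_S$. Redefine
$$\gamma_l=\sqrt{\frac{P_r^l}{P_S+N_r^l}},\qquad a=h\sqrt{P_S},\qquad d=\sqrt{P_S}\sum_lh_l\gamma_l,\qquad \tilde N=N_d+\sum_lh_l^2\gamma_l^2N_r^l .$$
Let $\eta\in(0,1]$ solve
$$\eta^2\big(\tilde N+(a+d\eta)^2\big)=\tilde N. \tag{10}$$
The left side increases strictly from $0$ to at least $\tilde N$ on $[0,1]$, so there is exactly one solution.

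**Theorem 4.2.** *The plant (1), with process noise, can be mean square stabilized over the full-duplex network by linear policies if, for some admissible $\{P_r^l\}$,*
$$\log|\det A|<\rho:=\frac12\log\Big(1+\frac{(a+d\eta)^2}{\tilde N}\Big).$$

*Proof.* By (10), $\eta=2^{-\rho}$. Given $\|\xi\|_{L^2}\le1$, put $\xi_0=\xi$ and $\xi_{-1}=\eta\xi$. In the spare slot, the encoder sends $\sqrt{P_S}\,\xi_{-1}$ and the relays only listen. In the following slots $s=0,1,\dots$, the encoder sends $\sqrt{P_S}\,\xi_s$ and relay $l$ sends $\gamma_l$ times its previous reception.

The output in slot $s$ is $a\xi_s+d\xi_{s-1}+\tilde Z_s$. The noise $\tilde Z_s$ has variance $\tilde N$. It is independent of $\xi_s$, because none of its terms has affected an earlier output.

Suppose that $\xi_{s-1}$ and $\xi_s$ have $L^2$ norm at most one, and that $\xi_{s-1}-\eta\xi_s$ is a linear function of earlier outputs. This is true for $s=0$. Then the power limits hold in slot $s$. By subtracting $d(\xi_{s-1}-\eta\xi_s)$, the controller obtains $(a+d\eta)\xi_s+\tilde Z_s$. Lemma 3.1 applies to this observation, with $q=\eta$ by (10). It yields $\xi_{s+1}$, for which the same suppositions hold.

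After $k_i$ such slots the error is at most $\eta^{k_i}=2^{-\rho k_i}$, and the proof of Theorem 3.1 applies. ∎

**Remark 4.1.** Expanding (10) gives $d^2\eta^4+2ad\eta^3+(a^2+\tilde N)\eta^2=\tilde N$. This is the quartic in [1, Theorem 5.4], except that the leading coefficient appears there as $d$, which we take to be a misprint.

## V. Conclusions

For a controllable plant with no stable modes, and an encoder that sees past controls, the condition $\log|\det A|<C$ gives mean square stability over a scalar Gaussian channel with a linear periodic policy. The proof consists of a scalar second moment calculation, a count of singular values, and the triangle inequality. It uses the channel only through a code for one stored number, so it carries over to the two non-orthogonal relay networks. The boundary case $\log|\det A|=C$ is not addressed.

## Appendix: Proof of Theorem 2.1

Write $W=W_{[0,T-1]}$ and $R=R_{[0,T-1]}$, and let $I_T$ be the sum in (3). A bounded second moment gives $h(X_T)\le c$, with $c$ independent of $T$. If $I_T$ is finite, then
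$$
\begin{aligned}
I_T&\overset{(a)}{=}I(X_0,W;R)\overset{(b)}{\ge}h(X_0)-h(X_0\mid W,R)\\
&\overset{(c)}{=}h(X_0)+T\log|\det A|-h(X_T\mid W,R)\overset{(d)}{\ge}h(X_0)+T\log|\det A|-c .
\end{aligned}
$$
Step $(a)$ is the chain rule: $\bar X_{[0,t]}$ and $(X_0,W_{[0,t-1]})$ determine each other, and $W_{[t,T-1]}$ is independent of $(X_0,W_{[0,t-1]},R_{[0,t]})$. Step $(b)$ uses $I(X_0,W;R)\ge I(X_0;R\mid W)$ and the independence of $X_0$ and $W$. Step $(c)$ holds because $X_T-A^TX_0$ is a function of $(W,R)$, where $A^T$ is the $T$-th power of $A$. Step $(d)$ holds because conditioning does not increase entropy. The resulting bound is trivial if $I_T$ is infinite. Dividing by $T$ proves (3).

For the channel (2), $S_t$ is a function of $(\bar X_{[0,t]},R_{[0,t-1]})$. The $t$-th term of $I_T$ is therefore at most
$$h(R_t)-h(Z_t)\le\tfrac12\log\big(1+\mathbb E[S_t^2]/N\big).$$
By concavity of the logarithm and the power constraint, the right side of (3) is at most $C$. ∎

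## References

[1] A. A. Zaidi, T. J. Oechtering, S. Yüksel and M. Skoglund, "Stabilization of linear systems over Gaussian networks," arXiv:1307.7533, 2013.

[2] J. H. Braslavsky, R. H. Middleton and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Automat. Control*, vol. 52, no. 8, pp. 1391–1403, 2007.

[3] A. A. Zaidi, S. Yüksel, T. J. Oechtering and M. Skoglund, "On the tightness of linear policies for stabilization of linear systems over Gaussian networks," *Systems & Control Letters*, vol. 88, pp. 32–38, 2016.

[4] B. Han, O. Sabag, V. Kostina and B. Hassibi, "Coded Kalman filtering over MIMO Gaussian channels with feedback," arXiv:2406.17196, 2024.

[5] L. Xu, L. Xie and N. Xiao, "Mean square capacity of power constrained fading channels with causal encoders and decoders," arXiv:1509.04784, 2015.

[6] B. Han, O. Sabag, V. Kostina and B. Hassibi, "Coded Kalman filtering over Gaussian channels with feedback," arXiv:2310.11747, 2023.

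[7] S. Jin, J. Li, S. Hara and W. Chen, "Linear coding of LTI sources over vector Gaussian channels: A majorization approach," arXiv:2608.29511, 2026.

[8] P. Elias, "Channel capacity without coding," MIT Research Laboratory of Electronics, Quarterly Progress Report, Oct. 1956.

[9] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I: No bandwidth constraint," *IEEE Trans. Inform. Theory*, vol. 12, no. 2, pp. 172–182, 1966.

[10] R. G. Gallager and B. Nakiboğlu, "Variations on a theme by Schalkwijk and Kailath," arXiv:0812.2709, 2008.

[11] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link—Part I: Scalar systems," *IEEE Trans. Inform. Theory*, vol. 52, no. 8, pp. 3369–3395, 2006.

[12] A. Matveev and A. Pogromsky, "Observation of nonlinear systems via finite capacity channels: Constructive data rate limits," *Automatica*, vol. 70, pp. 217–229, 2016.

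[13] S. Yüksel, "Characterization of information channels for asymptotic mean stationarity and stochastic stability of nonstationary/unstable linear systems," *IEEE Trans. Inform. Theory*, vol. 58, no. 10, pp. 6332–6354, 2012.

[14] S. I. Bross and M. A. Wigger, "On the relay channel with receiver–transmitter feedback," *IEEE Trans. Inform. Theory*, vol. 55, no. 1, pp. 275–291, 2009.
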